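\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{pf}{\noindent{\it Proof}.}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Uniqueness and Non-Uniqueness of Viscosity Solutions of Arbitrary Growth
for Finite Horizon Multi-Modes Switching with Risk of Default}
\author{Claude}
\date{Autonomous unpublished manuscript}

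\begin{document}
\maketitle

\begin{abstract}
We consider the system of variational inequalities of the finite horizon optimal
$m$-states switching problem with risk of default, with continuous data of
polynomial growth and switching costs bounded away from zero. The default
obstacle bounds every solution from below, and we ask whether this makes the
usual growth condition on solutions unnecessary. Suppose that each market factor
has an arithmetic or a geometric volatility. We show that uniqueness among all
continuous viscosity solutions holds for every Lipschitz drift if and only if
either all factors are arithmetic, or all are geometric and the convex hull of
their volatility vectors does not contain the origin. In every other case some
linear drift produces a continuum of solutions, whatever the data. The main step
is a theorem of Widder type for diffusions with additive noise of arbitrary rank.
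It needs neither ellipticity nor H\"ormander's condition, only an Osgood
condition on the local Lipschitz constants of the drift, and this condition is
optimal.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 49L25; 35K65; 35A02; 60G40; 60H30.
\medskip

\noindent{\bf Keywords}: Switching; Default; Viscosity solutions; Variational
inequalities; Widder's theorem; Degenerate diffusions; Hartman--Watson law.

\section{Introduction}

The subject of this paper is the system of variational inequalities with
inter-connected obstacles
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\min\big\{v_i-\cM_iv,\ -\partial_tv_i-\cA v_i-\psi_i\big\}=0
\quad\mbox{in }Q:=(0,T)\times\R^k,\\[4pt]
v_i(T,\cdot)=0,\qquad i\in\cI=\{1,\dots,m\},
\end{array}\right.
\end{equation}
where
$$\cM_iv=\max_{j\neq i}(v_j-g_{ij})\vee(-F_i)$$
and $\cA$ is the generator of a possibly degenerate diffusion
$dX_t=b(t,X_t)dt+\sigma(t,X_t)dB_t$.

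The standard example is a power plant with $m$ modes of production, whose income
depends on $k$ market factors $X=(X^1,\dots,X^k)$. In mode $i$ the plant earns
$\psi_i$ per unit of time. Its manager may pay $g_{ij}$ to pass to mode $j$, or
pay $F_i$ to default, which closes the plant for good. The value of the plant
solves (\ref{sys}).

The uniqueness theorems for (\ref{sys}) that we know all restrict the growth of
the solution. If default is impossible, some restriction is unavoidable: when $X$
is a Brownian motion, Tychonoff's solution of the heat equation can be added to
all the $v_i$. Default rules out this example, because it imposes $v_i\geq-F_i$.
This raises two questions:

$(i)$ does the possibility of default make the growth condition unnecessary?

$(ii)$ if the answer depends on the market model, for which volatilities is it
positive?
\medskip

Switching with default was studied by Djehiche and Hamad\`ene \cite{DH} and by
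Arnarson et al.\ \cite{ADPS}. For the problem without default see
\cite{DHP,EH,HM}. El Asri \cite{E} treats (\ref{sys}) for general Lipschitz $b$
and $\sigma$, with uniqueness in the class of polynomial growth. For systems
without obstacles, Barles, Buckdahn and Pardoux \cite{BBP} allow the growth
$\exp(C\log^2|x|)$.

The linear counterpart of $(i)$ is the uniqueness of nonnegative solutions of
$\partial_tu+\cA u=0$. It was proved by Widder \cite{W} for the heat equation, and
extended to non-degenerate operators by Aronson and Besala \cite{AB}, Aronson
\cite{A} and, under sharp conditions of Osgood type, Ishige and Murata \cite{IM}.
The works closest to ours concern degenerate operators. Polidoro \cite{P} and Di
Francesco and Pascucci \cite{DP} treat hypoelliptic Kolmogorov operators, and
Cinti \cite{C} treats a class of operators on homogeneous Lie groups. Kogoj,
Pinchover and Polidoro \cite{KPP} treat left invariant H\"ormander operators
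without drift, and also Mumford and Kolmogorov operators. These results rely on
H\"ormander's condition and on a Lie group structure, which provide a Harnack
inequality or bounds for a fundamental solution. For a general Lipschitz drift
neither tool is available, and $X_t$ need not have a density.

Our objective is to answer $(i)$ and $(ii)$ without these tools. For the data
considered in \cite{E} we obtain the following.
\begin{itemize}
\item If $\sigma$ does not depend on $x$, the value function is the only
continuous solution of (\ref{sys}), for every Lipschitz drift and every rank of
$\sigma$. The underlying linear theorem holds whenever the Lipschitz constant of
$b$ on the ball of radius $R$ is at most $L(R)$, where $L\geq1$ is continuous,
nondecreasing and $\int^\infty dR/(RL(R))=\infty$. This integral condition cannot
be weakened (Theorem \ref{thadd} and Proposition \ref{sharp}).
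\item Uniqueness also holds if $b$ and $\sigma$ are Lipschitz, $\sigma\sigma^*$
has bounded continuous second derivatives in $x$, and the volatility in the radial
direction is comparable to a power of $|x|$ at infinity. The other directions may
be degenerate (Theorem \ref{thrad}).
\item Suppose that the noise in each factor is either
$\langle\gamma_l,dB\rangle$ (arithmetic) or $X^l\langle\gamma_l,dB\rangle$ with
$\gamma_l\neq0$ (geometric). Then uniqueness holds for all Lipschitz drifts if and
only if all factors are arithmetic, or all are geometric and
$0\notin\operatorname{conv}\{\gamma_1,\dots,\gamma_k\}$. Otherwise there is a
linear drift for which (\ref{sys}) has a continuum of solutions for all data
(Theorem \ref{thclass}).
\end{itemize}
The convex hull condition says that no long-only portfolio of the factors is
instantaneously riskless. The simplest case of non-uniqueness is a geometric
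Brownian motion together with its time integral, as in an Asian option. To our
knowledge the first two results are new already for the linear equation. They do
not contain the works cited above, several of which allow rougher or differently
structured diffusion coefficients, and we do not characterize uniqueness for an
arbitrary Lipschitz $\sigma$.

The plan is the following. Section 2 contains the assumptions, the definitions and
two local lemmas. In Section 3 we recall the switching problem and reduce
questions $(i)$ and $(ii)$ to the linear equation. Section 4 deals with additive
noise and Section 5 with radially non-degenerate noise. Section 6 gives the
classification for arithmetic and geometric factors.

\section{Assumptions and formulation of the problem}

The functions $b:[0,T]\times\R^k\to\R^k$ and
$\sigma:[0,T]\times\R^k\to\R^{k\times d}$ are always continuous. We write $D$ for
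derivatives in $x$, and
$$a=\sigma\sigma^*,\qquad \cA=\tfrac12\Tr(aD^2)+\langle b,D\rangle,\qquad
\cL=\partial_t+\cA .$$
Each statement will specify which of the following assumptions it uses.
\medskip

{\bf H1}: $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $t$.
\medskip

{\bf H2}: $\psi_i$, $g_{ij}$ and $F_i$ are continuous on $[0,T]\times\R^k$ and of
polynomial growth. Moreover $F_i\geq0$, and $g_{ij}\geq\alpha$ for $i\neq j$, where
$\alpha>0$ is a constant.
\medskip

{\bf H3} (additive noise): $\sigma=\sigma(t)$, and there is a continuous
nondecreasing function $L:[1,\infty)\to[1,\infty)$ such that
\begin{gather}
|b(t,x)-b(t,y)|\leq L(R)|x-y|\quad\mbox{for }|x|,|y|\leq R,\ R\geq1,\label{loclip}\\
\int_1^\infty\frac{dR}{R\,L(R)}=\infty.\label{osgood}
\end{gather}

{\bf H4} (radially non-degenerate noise): H1 holds, $Da$ and $D^2a$ exist and are
continuous, and $D^2a$ is bounded. Moreover there are $q\leq1$ and $c>0$ such that
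\begin{equation}\label{radial}
c|x|^q\leq\frac{|\sigma^*(t,x)x|}{|x|}\leq\frac1c|x|^q
\qquad\mbox{for }t\in[0,T],\ |x|\geq 1/c .
\end{equation}

H1 and H2 are the finite horizon assumptions of \cite{E}. Under H1, every $\sigma$
independent of $x$ satisfies H3.

\begin{defi}
A solution of (\ref{sys}) is an $m$-tuple $v$ of continuous functions on
$[0,T]\times\R^k$, vanishing at $t=T$, with the following property. If
$\eta\in C^{1,2}(Q)$ and $v_i-\eta$ has a local maximum (resp.\ minimum) at a point
of $Q$, then at this point
$$\min\{v_i-\cM_iv,\ -\cL\eta-\psi_i\}\leq0\quad(\mbox{resp. }\geq0).$$
\end{defi}

No growth condition is part of this definition. The points at which a continuous
function can be touched from below are dense, so a solution satisfies
$v_i\geq\cM_iv$ everywhere.

The words \emph{subsolution} and \emph{supersolution} are reserved for the linear
equation. They denote continuous functions on $[0,T]\times\R^k$ which satisfy
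$\cL u\geq0$, respectively $\cL u\leq0$, in the viscosity sense in $Q$.

\begin{defi}
The operator $\cL$ has the Widder property if $z\equiv0$ whenever $z$ is a
subsolution, $z(T,\cdot)=0$, and $0\leq z\leq U$ for some finite sum $U$ of
nonnegative supersolutions.

A null solution is a function $h\in C([0,T]\times\R^k)\cap C^{1,2}(Q)$ such that
$h\geq0$, $h\not\equiv0$, $\cL h=0$ and $h(T,\cdot)=0$.
\end{defi}

We need two local facts. The first is standard (compare \cite{BBP}). The second is
a version of a theorem of Ishii \cite{I}. We prove it because our coefficients are
only continuous in time.

\begin{lem}\label{diff}
Assume H1 or H3. Let $u,w,\psi$ be continuous in an open set $O\subset Q$, with
$-\cL u\leq\psi\leq-\cL w$ in the viscosity sense. Then $\cL(u-w)\geq0$ in $O$ in
the viscosity sense.
\end{lem}

\begin{pf}
Let $u-w-\eta$ have a strict local maximum at $(t_0,x_0)$. Maximize
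$$u(t,x)-\eta(t,x)-w(t,y)-\frac{|x-y|^2}{2\eps}$$
over a small compact neighbourhood of $(t_0,x_0,x_0)$. As $\eps\to0$ the maximizers
$(t,x,y)$ converge to this point and $|x-y|^2/\eps\to0$. We apply
\cite[Theorem 8.3]{CIL} to $u-\eta$ and $-w$. Since $b$ and $\sigma$ are locally
Lipschitz in $x$, subtracting the two viscosity inequalities gives
$$-\cL\eta(t,x)\leq\psi(t,x)-\psi(t,y)+C|x-y|^2/\eps .$$
It remains to let $\eps\to0$.
\end{pf}

\begin{lem}\label{weak}
Assume H3 or H4, and put
$\cA^*\varphi=\frac12\sum_{j,l}\partial_j\partial_l(a_{jl}\varphi)-\dv(b\varphi)$.
Let $z$ be a subsolution, $0\leq t_1<t_2\leq T$, and let
$\varphi\in C^{1,2}([t_1,t_2]\times\R^k)$ be nonnegative with compact support. Then
\begin{equation}\label{weakineq}
\int (z\varphi)(t_2,x)\,dx-\int (z\varphi)(t_1,x)\,dx\geq
\int_{t_1}^{t_2}\!\!\int z\,(\partial_t-\cA^*)\varphi\,dx\,dt .
\end{equation}
The reverse inequality holds for supersolutions, hence for their finite sums.
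\end{lem}

\begin{pf}
Since $z$ is continuous, a cut-off in time reduces the proof to the case where
$\varphi$ has compact support in $(0,T)\times\{|x|<N\}$. For $|x|\leq N$ let
$$z^\eps(t,x)=\max_{|y|\leq N+1}\Big\{z(t,y)-\frac{|x-y|^2}{2\eps}\Big\}.$$
A maximizer $y$ satisfies $|x-y|^2/2\eps\leq z(t,y)-z(t,x)$. Hence
$|x-y|^2/\eps\to0$ and $z^\eps\to z$, uniformly.

Let $z^\eps-\eta$ have a local maximum at $(t,x)$, and let $y$ be a maximizer. For
small $\eps$ the function $z(s,y')-|x'-y'|^2/2\eps-\eta(s,x')$ has an interior local
maximum at $(t,x,y)$. Thus $D\eta(t,x)=(y-x)/\eps$ and
$H:=D^2\eta(t,x)\geq-I/\eps$. After adding an arbitrarily small multiple of
$|x'-x|^2$ to $\eta$, we may assume that $I+\eps H>0$. Substitute
$x'=x+(I+\eps H)^{-1}(y'-y)$. Then
$\tilde\eta(s,y')=\eta(s,x')+|x'-y'|^2/2\eps$ is a test function for $z$ at $(t,y)$.
Its first derivatives there are those of $\eta$ at $(t,x)$, and
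$$\langle D^2\tilde\eta\,e,e\rangle=
\min_{e'\in\R^k}\big\{\langle He',e'\rangle+|e'-e|^2/\eps\big\}.$$
Take for $e$ and $e'$ corresponding columns of $\sigma(t,y)$ and $\sigma(t,x)$.
From $\cL\tilde\eta(t,y)\geq0$ we get $\cL\eta(t,x)\geq-C|x-y|^2/\eps$. Therefore
$\cL z^\eps\geq-r_\eps$ in the viscosity sense, with constants $r_\eps\to0$.

Now let $z^{\eps,\delta}(t,x)=\max_{s\in[0,T]}\{z^\eps(s,x)-(t-s)^2/2\delta\}$. This
function is semiconvex, so it is twice differentiable almost everywhere. For small
$\delta$ it satisfies the preceding inequality almost everywhere on the support of
$\varphi$, with the coefficients evaluated at a point $(s,x)$ such that
$|s-t|\leq C\sqrt\delta$.

For fixed $\eps$, the gradient $Dz^{\eps,\delta}$ is bounded and
$D^2z^{\eps,\delta}\geq-I/\eps$. The measures $D^2z^{\eps,\delta}$ thus have locally
bounded mass, uniformly in $\delta$. Replacing $s$ by $t$ therefore causes an error
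which tends to $0$ in $L^1$ as $\delta\to0$. The singular part of
$D^2z^{\eps,\delta}$ is nonnegative, so the resulting inequality also holds in the
sense of measures. We test it with $\varphi$, integrate by parts, and let
$\delta\to0$ and then $\eps\to0$.
\end{pf}

\section{The optimal $m$-states switching problem}

Let $B$ be a $d$-dimensional Brownian motion with completed filtration
$(\mathcal F_t)$, and let $X$ be the diffusion started from $x$ at time $t$. A
strategy consists of a stopping time $\zeta\in[t,T]$, the time of default, and of
almost surely finitely many stopping times $t\leq\tau_1\leq\tau_2\leq\dots\leq\zeta$.
At $\tau_n$ the plant passes to an $\mathcal F_{\tau_n}$-measurable mode
$\xi_n\neq\xi_{n-1}$. Let $\xi_0=i$, and let $u_s$ be the last mode chosen up to
time $s$. The value of the plant is
$$V_i(t,x)=\sup E\Big[\int_t^\zeta\psi_{u_s}(s,X_s)ds
-\sum_ng_{\xi_{n-1}\xi_n}(\tau_n,X_{\tau_n})
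-F_{u_\zeta}(\zeta,X_\zeta)1_{\{\zeta<T\}}\Big].$$

\begin{theo}[{\cite[Theorems 3, 4 and Corollary 1]{E}}]\label{known}
Under H1 and H2, $V$ is a solution of (\ref{sys}) of polynomial growth, and it is
the only one.
\end{theo}

This also follows from Hamad\`ene and Morlais \cite{HM}, if default is regarded as
an additional mode with zero profit, entry costs $F_i$ and prohibitive exit costs
of polynomial growth.

The next two propositions relate the solutions of arbitrary growth to the linear
equation. The first is where default is used.

\begin{pro}\label{uniq}
Assume H1 or H3, and suppose that $\cL$ has the Widder property. Let
$\psi_i,g_{ij},F_i$ be continuous, with $g_{ij}>0$. Suppose that $\psi_i^-$ and
$F_i^+$ are bounded, or that H1 holds and they are of polynomial growth. Then
(\ref{sys}) has at most one solution.
\end{pro}

\begin{pf}
There is a smooth function $P$ with $P\geq F_i$ and $-\cL P\geq\psi_i^-$ for all
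$i$. In the first case take $P=\Lambda(1+T-t)$, and in the second take
$P=\Lambda e^{\Lambda(T-t)}(1+|x|^2)^n$, with $n$ and then $\Lambda$ large.

Let $v$ and $w$ be solutions. Each $v_i+P$ is a supersolution. The default obstacle
gives $v_i\geq-P$ and $w_i\geq-P$. Hence the $v_i+P$ are nonnegative, and
$$0\leq z:=\max_{i}(v_i-w_i)^+\leq\sum_i(v_i+P),\qquad z(T,\cdot)=0.$$
We claim that $z$ is a subsolution. Let $z-\eta$ have a local maximum at a point of
$Q$. If $z=0$ there, then $\eta$ has a local minimum, so $\cL\eta\geq0$.

Suppose that $z>0$ at this point. Among the indices such that $v_i-w_i=z$, choose
one for which $v_i$ is largest. Then $v_i>w_i\geq-F_i$. If we had
$v_i\leq v_j-g_{ij}$ for some $j\neq i$, the inequality $w_i\geq w_j-g_{ij}$ would
give $v_j-w_j\geq v_i-w_i$, while $v_j>v_i$. This contradicts the choice of $i$.
Thus $v_i>\cM_iv$ near the point, and there $-\cL v_i\leq\psi_i\leq-\cL w_i$. Since
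$v_i-w_i-\eta$ also has a local maximum at the point, Lemma \ref{diff} gives
$\cL\eta\geq0$.

The Widder property now yields $v_i\leq w_i$ for all $i$, and by symmetry $v=w$.
\end{pf}

\begin{pro}\label{nonuniq}
Assume H1 and H2, and let $h$ be a null solution. For each $\lambda\geq0$ there is
a solution $v^\lambda$ of (\ref{sys}) such that the functions
$v_i^\lambda-\lambda h$ are of polynomial growth. These solutions are pairwise
distinct.
\end{pro}

\begin{pf}
The manager may choose never to switch and never to default. Hence there is a
polynomial $P_0\geq0$, independent of the default costs, such that $V_i\geq-P_0$.
The default costs
$$F_i^\lambda=\min\{F_i+\lambda h,\ P_0+1\}$$
satisfy H2. Let $\cM_i^\lambda$ be the corresponding obstacles and $V^\lambda$ the
solution given by Theorem \ref{known}. Put $v_i^\lambda=V_i^\lambda+\lambda h$. Then
$$V_i^\lambda-\cM_i^\lambda V^\lambda=
\min\{v_i^\lambda-\cM_iv^\lambda,\ V_i^\lambda+P_0+1\},$$
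and the last entry is at least $1$. So $V_i^\lambda-\cM_i^\lambda V^\lambda$ and
$v_i^\lambda-\cM_iv^\lambda$ have the same sign at every point. Since $\cL h=0$
classically and $h(T,\cdot)=0$, it follows that $v^\lambda$ solves (\ref{sys}).

Finally, $h$ is not of polynomial growth. Otherwise $h(s,X_s)$ would be a
martingale with terminal value $0$, and $h$ would vanish. Hence the $v^\lambda$ are
distinct.
\end{pf}

\section{Uniqueness of the viscosity solution with additive noise}

\begin{lem}\label{mart}
Assume H3. Let $\tau\leq T$ be a stopping time up to which $|X|$ is bounded by a
constant. If $z$ is a subsolution (resp.\ supersolution), then
$z(t\wedge\tau,X_{t\wedge\tau})$ is a submartingale (resp.\ supermartingale).
\end{lem}

\begin{pf}
Let $z$ be a subsolution, $\chi_\delta$ a standard mollifier in $x$, and
$z_\delta=z*\chi_\delta$. Since $a$ does not depend on $x$, at each fixed time
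$$\int z(y)\,\cA^*_y\chi_\delta(x-y)\,dy=\cA z_\delta(x)
-\int(z(y)-z(x))\,\dv_y\big[(b(y)-b(x))\chi_\delta(x-y)\big]dy .$$
For $x$ in a ball, the divergence is bounded in $L^1(dy)$, uniformly in $\delta$.
So the last integral is bounded by a constant $r_\delta$ which tends to $0$.
Lemma \ref{weak} gives, on this ball,
$$z_\delta(t_2,x)-z_\delta(t_1,x)+\int_{t_1}^{t_2}\cA z_\delta(s,x)ds
\geq-r_\delta(t_2-t_1).$$
The function $z_{\delta,\eps}(t,x)=\eps^{-1}\int_t^{t+\eps}z_\delta(s,x)ds$ is of
class $C^{1,2}$ for $t\leq T-\eps$. By the last inequality,
$\cL z_{\delta,\eps}\geq-r_\delta-o(1)$ as $\eps\to0$, uniformly on the ball. We
apply It\^o's formula and let $\eps\to0$ and then $\delta\to0$. The time $T$ is
reached by continuity.
\end{pf}

\begin{theo}\label{thadd}
Under H3 the operator $\cL$ has the Widder property. In particular:
\begin{itemize}
\item[$(a)$] if H1 and H2 hold and $\sigma$ does not depend on $x$, then $V$ is the
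only solution of (\ref{sys});
\item[$(b)$] if H3 holds, the data are continuous, $g_{ij}>0$, and $\psi_i^-$ and
$F_i^+$ are bounded, then (\ref{sys}) has at most one solution.
\end{itemize}
\end{theo}

The idea is as follows. A small shift of the noise can be compensated by a shift of
the \emph{starting point}, so that the end point of the path does not move. This
requires no controllability. After integration over the starting point, it shows
that weighting the paths by a nonnegative supersolution cannot make the increments
of the noise much larger. The weighted paths then cannot escape to infinity.
Couplings in which the relation between the end points is prescribed appear, for
other purposes, in Wang's work on shift Harnack inequalities \cite{Wa}.
\medskip

\begin{pf}
Assertions $(a)$ and $(b)$ follow from the Widder property, Proposition \ref{uniq}
and Theorem \ref{known}. Let $z$ and $U$ be as in the definition of that property.
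We prove that $z(0,\cdot)=0$; the proof for any other initial time is the same.

Adding a constant to $L$, we may assume that $|b(t,0)|\leq L(1)$. Then
$|b(t,x)|\leq2RL(R)$ whenever $|x|\leq R$ and $R\geq1$. Fix $N\geq1$ and
$R_0\geq8(N+1)$, and put $M=16+k$. Define $R(t)$ by
$$R'=M\,R\,L(R),\qquad R(0)=R_0 .$$
By (\ref{osgood}) this function is finite on $[0,T]$. Let
$$K(t)=\exp\int_0^tL(R(r))dr=\big(R(t)/R_0\big)^{1/M}.$$
Since $2k+4\leq4M$, we have
\begin{equation}\label{KR}
K(t)^{2k+4}R(t)^{-4}\leq R_0^{-4}.
\end{equation}
Below, $C$ denotes constants which do not depend on $R_0$.

For a continuous path $\omega:[0,T]\to\R^k$ with $\omega_0=0$, let $X^{x,\omega}$
solve
$$X_t=x+\int_0^tb(r,X_r)dr+\omega_t .$$
We only use this solution while $|X_t|\leq R(t)$. The diffusion started at $x$ is
$X^{x,W}$, where $W_t=\int_0^t\sigma(r)dB_r$. Define the open sets
\begin{align*}
S_t(\omega)&=\{x:\ |x|<N,\ \ |X_r^{x,\omega}|<R(r)/2\ \mbox{ for all }r\leq t\},\\
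\widetilde S_t(\omega)&=\{x:\ |x|<N+1,\ \ |X_r^{x,\omega}|<R(r)\ \mbox{ for all }r\leq t\},
\end{align*}
and the functionals
$$G_t(\omega)=\int_{S_t(\omega)}U(t,X_t^{x,\omega})dx,\qquad
\widetilde G_t(\omega)=\int_{\widetilde S_t(\omega)}U(t,X_t^{x,\omega})dx .$$
Since $U\geq0$, Lemma \ref{mart} gives
\begin{equation}\label{Gtilde}
E\big[\widetilde G_t(W)\big]\leq\int_{|x|<N+1}U(0,x)dx\leq C .
\end{equation}

\step{Step 1: shifting the noise.} Let $f$ be a Lipschitz path with $f_0=0$ and
$\int_0^t|f'_r|dr\leq1/K(t)$. We claim that, for every $\omega$,
\begin{equation}\label{shift}
G_t(\omega+f)\leq K(t)^{2k}\,\widetilde G_t(\omega).
\end{equation}
Let $x\in S_t(\omega+f)$ and $X=X^{x,\omega+f}$. Solve the equation driven by
$\omega$ backwards in time from $\widetilde X_t=X_t$. As long as
$|\widetilde X_s|\leq R(s)$ for $s\in[r,t]$,
$$|X_r-\widetilde X_r|\leq\frac1{K(t)}+\int_r^tL(R(s))\,|X_s-\widetilde X_s|\,ds ,$$
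and Gronwall's lemma gives $|X_r-\widetilde X_r|\leq1$. Since $R/2+1<R$, the
solution $\widetilde X$ exists and satisfies this bound on all of $[0,t]$. Thus
$\tilde x:=\widetilde X_0$ satisfies
$$\tilde x\in\widetilde S_t(\omega),\qquad X_t^{\tilde x,\omega}=X_t^{x,\omega+f}.$$
Take two points $x,y\in S_t(\omega+f)$. Gronwall's lemma, used backwards for
$\omega+f$ and forwards for $\omega$, gives
$$|x-y|\leq K(t)\,|X_t^{x,\omega+f}-X_t^{y,\omega+f}|\leq K(t)^2|\tilde x-\tilde y| .$$
So the continuous map $x\mapsto\tilde x$ has a $K(t)^2$-Lipschitz inverse. It
therefore sends Lebesgue measure on $S_t(\omega+f)$ to a measure bounded by
$K(t)^{2k}$ times Lebesgue measure on $\widetilde S_t(\omega)$. This proves
(\ref{shift}).

\step{Step 2: weighted moments of the noise.} We claim that, for $0\leq s<t\leq T$,
\begin{equation}\label{moment}
E\big[G_t(W)\,|W_t-W_s|^4\big]\leq C\,K(t)^{2k+4}(t-s)^2 .
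\end{equation}
Let $e\in\R^k$ be a unit vector, $a_0=1+\max_r\|a(r)\|$, and
$$\lambda=\frac1{a_0K(t)\sqrt{T(t-s)}},\qquad
f_r=\lambda\int_0^r1_{[s,t]}(r')\,a(r')e\,dr' .$$
Then $\int_0^t|f'|\leq1/K(t)$ and
$\lambda^2\int_s^t\langle a(r)e,e\rangle dr\leq1/T$. The Cameron--Martin formula,
(\ref{shift}) and (\ref{Gtilde}) give
$$E\big[G_t(W)\exp(\lambda\langle e,W_t-W_s\rangle)\big]
=\exp\Big(\frac{\lambda^2}2\int_s^t\langle ae,e\rangle dr\Big)E[G_t(W+f)]
\leq C\,K(t)^{2k}.$$
Apply this to the coordinate vectors and their opposites, and use
$y^4\leq24\cosh y$. The left side of (\ref{moment}) is then at most
$C\lambda^{-4}K(t)^{2k}$, which proves the claim.

\step{Step 3: conclusion.} For $|x|<N$ let $X=X^{x,W}$ and
$$\tau=\inf\{t:\ |X_t|\geq R(t)/2\}\wedge T .$$
Since $z(T,\cdot)=0$ and $z\leq U$, Lemma \ref{mart} yields
\begin{equation}\label{zU}
z(0,x)\leq E\big[U(\tau,X_\tau)1_{\{\tau<T\}}\big].
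\end{equation}
On $\{\tau<T\}$ we have
$$\frac{R(\tau)}2=|X_\tau|\leq N+\int_0^\tau2RL(R)\,dr+|W_\tau|
\leq\frac{R(\tau)}8+\frac{2R(\tau)}M+|W_\tau| ,$$
so that $|W_\tau|\geq R(\tau)/4$. By the Garsia--Rodemich--Rumsey inequality
\cite{GRR}, every continuous path with $\omega_0=0$ satisfies
$$|\omega_r|^4\leq C\sqrt r\iint_{0<s<t<r}
\frac{|\omega_t-\omega_s|^4}{(t-s)^{5/2}}\,ds\,dt,\qquad 0<r\leq T .$$
As $R$ is increasing, it follows that
$$1_{\{\tau<T\}}\leq C\iint_{0<s<t<T}1_{\{t<\tau\}}
\frac{|W_t-W_s|^4}{R(t)^4(t-s)^{5/2}}\,ds\,dt .$$
We insert this in (\ref{zU}) and condition on $\mathcal F_t$ under the integral. On
the event $\{t<\tau\}=\{x\in S_t(W)\}$ we have
$E[U(\tau,X_\tau)\,|\,\mathcal F_t]\leq U(t,X_t)$. Integrating in $x$, and then
using (\ref{moment}) and (\ref{KR}), we obtain
\begin{align*}
\int_{|x|<N}z(0,x)dx&\leq C\iint_{0<s<t<T}
\frac{E[G_t(W)|W_t-W_s|^4]}{R(t)^4(t-s)^{5/2}}\,ds\,dt\\
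&\leq\frac C{R_0^4}\iint_{0<s<t<T}\frac{ds\,dt}{\sqrt{t-s}} .
\end{align*}
Let $R_0\to\infty$. Since $z$ is continuous and nonnegative and $N$ is arbitrary,
$z(0,\cdot)=0$.
\end{pf}

Condition (\ref{osgood}) is optimal, already in dimension one. The obstruction is
the classical one of an entrance boundary.

\begin{pro}\label{sharp}
Let $L:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, and suppose that
(\ref{osgood}) fails. Let $k=d=1$ and $\sigma=1$. Then there is a drift satisfying
(\ref{loclip}) for which a null solution exists. For this drift the system
(\ref{sys}) with $\psi_i=F_i=0$ and $g_{ij}=1$ has a continuum of solutions.
\end{pro}

\begin{pf}
Take $b=-\beta$, where $\beta(x)=\int_0^xL(1\vee|y|)dy$. The diffusion is recurrent,
and
$$\int_2^\infty\!\!\int_x^\infty\exp\Big(-2\int_x^y\beta\Big)dy\,dx
\leq\int_2^\infty\frac{dx}{2\beta(x)}\leq\int_2^\infty\frac{dx}{xL(x/2)}<\infty .$$
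So $+\infty$ is an inaccessible entrance boundary. Let $\phi$ be the increasing
fundamental solution of $\cA\phi=\phi$. By Urusov and Zervos \cite{UZ},
$e^{-s}\phi(X_s)$ is a strict local martingale when the right end point is of this
type. Hence $u(s,x)=e^s\phi(x)-E_x[\phi(X_s)]$ is nonnegative and not identically
zero.

The function $u$ is the decreasing limit of $e^s\phi(x)-E_x[(\phi\wedge n)(X_s)]$.
By interior parabolic estimates it is a classical solution of $\partial_su=\cA u$
for $s>0$. The same upper bounds show that $u\to0$ locally uniformly as $s\to0$.
Let $s_0=\inf\{s:u(s,\cdot)\not\equiv0\}$. Then $h(t,x)=u(s_0+T-t,x)$ is a null
solution, and $v_1=\dots=v_m=\lambda h$ solves the system for every $\lambda\geq0$.
\end{pf}

\section{Uniqueness of the viscosity solution with radially non-degenerate noise}

We follow the classical scheme for non-degenerate equations (see \cite{AB}):
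positivity gives a weighted $L^1$ bound, and uniqueness holds in the weighted $L^1$
class. The observation here is that both steps can be done with radial test
functions, so that ellipticity is needed in one direction only.

\begin{theo}\label{thrad}
Under H4 the operator $\cL$ has the Widder property. In particular, under H2 and
H4, $V$ is the only solution of (\ref{sys}).
\end{theo}

\begin{pf}
Let $z$ and $U$ be as in the definition of the Widder property. Write
$\cA^*=\hA+\hat c$, where
$$\hA=\tfrac12\Tr(aD^2)+\langle\hat b,D\rangle,\qquad
\hat b_j=\sum_l\partial_la_{jl}-b_j,\qquad
\hat c=\tfrac12\sum_{j,l}\partial_j\partial_la_{jl}-\dv b .$$
By H4, $\hat b$ has linear growth and $|\hat c|\leq c_0$ almost everywhere, for some
constant $c_0$. Put
$$\rho(x)=(1+|x|^2)^{(1-q)/2}\ \mbox{ if }q<1,\qquad
\rho(x)=1+\log(1+|x|^2)\ \mbox{ if }q=1,$$
and $\Gamma=|\sigma^*D\rho|^2$. Then $\rho\geq1$, $\rho\to\infty$ at infinity, and
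$|\hA\rho|\leq C\rho$. By (\ref{radial}), $\Gamma$ is bounded, and it is bounded away
from zero for $x$ outside a ball $S$. In particular
$|\hA(\rho^2)|=|2\rho\hA\rho+\Gamma|\leq C\rho^2$. For a positive function $\mu(t)$
and $f=\exp(-\mu(t)\rho^2)$ we have
\begin{equation}\label{gauss}
(\partial_t-\hA)f=\big[-\mu'\rho^2+\mu\hA(\rho^2)-2\mu^2\rho^2\Gamma\big]f .
\end{equation}

\step{Step 1: an integral bound for $U$.} Take $\mu(t)=K/t$, with $K$ constant. By
(\ref{gauss}),
$$(\partial_t-\hA)f\leq\frac{K\rho^2}{t^2}\,(1+CT-2K\Gamma)\,f .$$
Fix $K$ so large that the right side is negative outside $S$. It is bounded on
$(0,T]\times S$, because $\rho\geq1$.

Let $\beta_\eps$ be smooth convex functions which vanish on $(-\infty,\eps]$, with
$0\leq\beta_\eps'\leq1$ and $\beta_\eps(y)\to y$ for $y\geq0$ as $\eps\to0$. The
function $\varphi=e^{-c_0t}\beta_\eps(f)$ vanishes for small $t$ and for large
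$|x|$. By convexity,
$$(\partial_t-\cA^*)\varphi\leq e^{-c_0t}\beta_\eps'(f)\,(\partial_t-\hA)f\leq C1_S .$$
Lemma \ref{weak} for $U$ and Fatou's lemma give
\begin{equation}\label{L1}
\sup_{0<t\leq T}\int U(t,x)\,e^{-K\rho(x)^2/t}dx
\leq C\int_0^T\!\!\int_SU\,dx\,dt<\infty .
\end{equation}

\step{Step 2: $z$ vanishes.} Fix $s\in(0,T)$ and let $\mu_0=K/s$. By (\ref{L1}),
$ze^{-\mu_0\rho^2}$ is integrable on $[s,T]\times\R^k$. Suppose that
$z(t_2,\cdot)=0$ for some $t_2\in(s,T]$. Take $\mu(t)=\mu_0+\Lambda(t_2-t)$ on an
interval $[t_1,t_2]\subset[s,T]$ of length at most $\mu_0/\Lambda$, so that
$\mu_0\leq\mu\leq2\mu_0$. By (\ref{gauss}) we can choose $\Lambda$, independently of
$t_2$, so that $(\partial_t-\cA^*)f\geq0$.

Let $\chi\geq0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and
let $\chi_n=\chi(\rho/n)$. The bounds on $\Gamma$ and $\hA\rho$ give
$$(\partial_t-\cA^*)(\chi_nf)\geq-f\,\hA\chi_n-\langle aD\chi_n,Df\rangle
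\geq-Cf\,1_{\{\rho\geq n\}},$$
with $C$ independent of $n$. By (\ref{weakineq}),
$$\int(z\chi_nf)(t_1,x)dx\leq C\int_s^T\!\!\int_{\{\rho\geq n\}}
z\,e^{-\mu_0\rho^2}dx\,dt\longrightarrow0\qquad(n\to\infty).$$
Thus $z(t_1,\cdot)=0$. Starting from $t_2=T$, finitely many such steps show that
$z=0$ on $[s,T]\times\R^k$. Since $s$ is arbitrary, $z\equiv0$. The last assertion
follows from Proposition \ref{uniq} and Theorem \ref{known}.
\end{pf}

For the linear equation, Theorems \ref{thadd} and \ref{thrad} take the following
form.

\begin{cor}
Assume H3 or H4. Two nonnegative continuous functions on $[0,T]\times\R^k$ which
are viscosity solutions of $\partial_tu+\cA u=0$ in $Q$ and agree at $t=T$ are
equal.
\end{cor}

\begin{pf}
Let $u$ and $w$ be such functions. By Lemma \ref{diff}, $(u-w)^+$ is a subsolution.
It is bounded by $u$, so it vanishes. The same holds for $(w-u)^+$.
\end{pf}

\section{Uniqueness and non-uniqueness with arithmetic and geometric factors}

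Let $\gamma_1,\dots,\gamma_k\in\R^d$, and let $\sigma^l$ denote the $l$-th row of
$\sigma$. The factor $l$ is called \emph{arithmetic} if $\sigma^l(t,x)=\gamma_l$,
where $\gamma_l=0$ is allowed. It is called \emph{geometric} if
$\sigma^l(t,x)=x_l\gamma_l$ with $\gamma_l\neq0$. No independence or rank condition
is imposed on the $\gamma_l$.

Our null solutions are built from the Hartman--Watson density, whose connection
with the integral of geometric Brownian motion is due to Yor \cite{Y2}. We use the
following theorem \cite{HW,Y1}: if $I_\nu$ is the modified Bessel function and
$r>0$, then $\lambda\mapsto I_{\sqrt{2\lambda}}(r)$ is the Laplace transform of a
finite positive measure on $[0,\infty)$. The next lemma collects the properties of
its density that we need.

\begin{lem}\label{HWlem}
For each $\kappa>0$ there is a nonnegative function $\Theta_\kappa\in C^\infty(\R^2)$
such that $\Theta_\kappa(s,\xi)=0$ if $s\leq0$ or $\xi\leq0$, and
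\begin{equation}\label{HWeq}
\partial_s\Theta_\kappa=\frac{\kappa^2}2(\xi\partial_\xi)^2\Theta_\kappa
-\xi\,\Theta_\kappa .
\end{equation}
For all $\xi>0$ and $\delta>0$, the function $\Theta_\kappa(\cdot,\xi)$ is not
identically zero on $(0,\delta)$.
\end{lem}

\begin{pf}
For $\operatorname{Re}\lambda>0$ let $\nu=\sqrt{2\lambda}$. Then $|\arg\nu|<\pi/4$
and $\operatorname{Re}\nu\geq\sqrt{2\operatorname{Re}\lambda}$. In this sector
Stirling's formula for Euler's function gives
$\log|\Gamma(\nu+1)|=\operatorname{Re}\nu\,\log|\nu|+O(|\nu|)$ as $|\nu|\to\infty$.
We also have
$$I_\nu(r)=\sum_{p\geq0}\frac{(r/2)^{\nu+2p}}{p!\,\Gamma(\nu+p+1)},\qquad
|\Gamma(\nu+p+1)|\geq p!\,|\Gamma(\nu+1)| .$$
Hence, for all integers $j,n\geq0$ and all $r_0>0$,
\begin{equation}\label{bessel}
|(r\partial_r)^jI_\nu(r)|\leq C_{j,n,r_0}\,r^ne^{-|\nu|}
\qquad\mbox{if }0<r\leq r_0,\ \operatorname{Re}\nu\geq n .
\end{equation}
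For $s\in\R$, $r>0$ and $c>0$ set
$$\theta(s,r)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}\lambda=c}
e^{\lambda s}I_{\sqrt{2\lambda}}(r)\,d\lambda .$$
By (\ref{bessel}) and Cauchy's theorem, $\theta$ is smooth and does not depend on
$c$. Letting $c\to\infty$ shows that $\theta=0$ for $s\leq0$. Taking $c\geq n^2/2$
shows that each $\partial_s^l(r\partial_r)^j\theta$ is $O(r^n)$ as $r\to0$, for
every $n$ and locally uniformly in $s$. Bessel's equation
$(r\partial_r)^2I_\nu=(r^2+\nu^2)I_\nu$ gives
$$2\partial_s\theta=(r\partial_r)^2\theta-r^2\theta .$$

By Fourier inversion, the Laplace transform of $\theta(\cdot,r)$ is
$I_{\sqrt{2\lambda}}(r)$. The theorem quoted above therefore gives $\theta\geq0$. If
$\theta(\cdot,r)$ vanished on $(0,\delta)$, its transform would be
$O(e^{-\delta\lambda})$ as $\lambda\to+\infty$. This is incompatible with
$I_\nu(r)\geq(r/2)^\nu/\Gamma(\nu+1)$. Thus the function
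$$\Theta_\kappa(s,\xi)=\theta\big(\kappa^2s/4,\ \sqrt{8\xi}/\kappa\big),\qquad\xi>0,$$
extended by $0$ to $\xi\leq0$, has all the required properties.
\end{pf}

\begin{theo}\label{thclass}
Suppose that each factor is arithmetic or geometric. The following are equivalent.
\begin{itemize}
\item[$(a)$] For every drift satisfying H1 and all data satisfying H2, the system
(\ref{sys}) has exactly one solution.
\item[$(b)$] Either all factors are arithmetic, or all factors are geometric and
$$0\notin\operatorname{conv}\{\gamma_1,\dots,\gamma_k\}.$$
\end{itemize}
If $(b)$ fails, there is a linear drift, independent of time, for which
(\ref{sys}) has a continuum of solutions for all data satisfying H2.
\end{theo}

\begin{pf}
If all factors are arithmetic, $(a)$ follows from Theorem \ref{thadd}. If all are
geometric, then $a_{jl}=x_jx_l\langle\gamma_j,\gamma_l\rangle$ has constant second
derivatives, and
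$$\frac{\sigma^*(x)x}{|x|^2}=\sum_l\frac{x_l^2}{|x|^2}\,\gamma_l
\in\operatorname{conv}\{\gamma_1,\dots,\gamma_k\}.$$
When this compact set does not contain $0$, H4 holds with $q=1$, and $(a)$ follows
from Theorem \ref{thrad}.

Suppose now that $(b)$ fails. By Proposition \ref{nonuniq} it suffices to find a
linear drift which admits a null solution.

\step{Case 1: both kinds of factors occur.} We may assume that factor $1$ is
geometric and factor $2$ is arithmetic. Put $\kappa=|\gamma_1|$ and
$$b_1=\big(\tfrac12\kappa^2+\langle\gamma_1,\gamma_2\rangle\big)x_1,\qquad
b_2=x_1,\qquad b_l=0\quad(l\geq3).$$
On functions of $(x_1,x_2)$ the generator is
$$\cA=\tfrac12\kappa^2(x_1\partial_1)^2
+\langle\gamma_1,\gamma_2\rangle\,x_1\partial_1(\partial_2+1)
+\tfrac12|\gamma_2|^2\partial_2^2+x_1\partial_2 .$$
By Lemma \ref{HWlem},
\begin{equation}\label{asian}
h(t,x)=\exp\big(-x_2+\tfrac12|\gamma_2|^2(T-t)\big)\,\Theta_\kappa(T-t,x_1)
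\end{equation}
is a null solution.

\step{Case 2: all factors are geometric and $\sum_lp_l\gamma_l=0$, where the $p_l$
are nonnegative and not all zero.} After relabelling and scaling, $p_1=1$. Since
$\gamma_1\neq0$, some index $l\geq2$ has $p_l>0$ and $\gamma_l\neq\gamma_1$. We may
assume that it is $l=2$. Put $\kappa=|\gamma_2-\gamma_1|$ and
$$b_1=\tfrac12|\gamma_1|^2x_1+x_2,\qquad b_l=\tfrac12|\gamma_l|^2x_l\quad(l\geq2).$$
Writing $\gamma_{ln}$ for the coordinates of $\gamma_l$, we then have
$$\cA=\frac12\sum_{n=1}^dZ_n^2+x_2\partial_1,\qquad
Z_n=\sum_l\gamma_{ln}\,x_l\partial_l .$$
Let $J=\{l\geq2:p_l>0\}$ and $O=\{x:x_l>0\mbox{ for all }l\in J\}$. On $O$ define
$$y=x_1\prod_{l\in J}x_l^{p_l},\qquad\xi=x_2\prod_{l\in J}x_l^{p_l}.$$
Since $\sum_{l\in J}p_l\gamma_l=-\gamma_1$,
$$Z_ny=0,\qquad Z_n\xi=(\gamma_{2n}-\gamma_{1n})\xi,\qquad
x_2\partial_1y=\xi,\qquad\partial_1\xi=0 .$$
By (\ref{HWeq}), the function $h(t,x)=e^{-y}\,\Theta_\kappa(T-t,\xi)$ therefore
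satisfies $\cL h=0$ for $x\in O$.

Set $h=0$ for $x\notin O$. Let $x$ approach $\partial O$ within a bounded subset of
$O$, and let $\delta=\min_{l\in J}x_l$. Then $y$ is bounded, $\xi$ is bounded by a
constant times a positive power of $\delta$, and each derivative of $y$ and $\xi$
grows at most like a power of $1/\delta$. All derivatives of $\Theta_\kappa$ vanish
to infinite order at $\xi=0$. Hence all derivatives of $h$ tend to $0$ faster than
any power of $\delta$. So $h$ is smooth on $[0,T]\times\R^k$, and it is a null
solution.
\end{pf}

\begin{rem}\rm
For $k=2$, $|\gamma_1|=1$ and $\gamma_2=0$, formula (\ref{asian}) is a nonnegative
solution with zero terminal value of the equation of arithmetic Asian options,
$$\partial_tu+\tfrac12(x_1\partial_1)^2u+x_1\partial_2u=0 .$$
Uniqueness for such equations on $\{x_1>0\}$ is known under a growth condition
\cite[Theorem 1.5]{AMP}. Positivity cannot replace that condition.
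\end{rem}

\begin{rem}\rm
Ellipticity does not prevent non-uniqueness. Let $\xi=x_1+\sqrt{1+x_1^2}$ and
$$\sigma=\operatorname{diag}\big(\sqrt{1+x_1^2},\ 1\big),\qquad b=(x_1/2,\ \xi).$$
These coefficients are analytic and Lipschitz, and $a\geq I$. In the variables
$(\xi,x_2)$ we have
$\cA=\frac12(\xi\partial_\xi)^2+\frac12\partial_2^2+\xi\partial_2$. So
$e^{-x_2+(T-t)/2}\,\Theta_1(T-t,\xi)$ is a null solution, and Proposition
\ref{nonuniq} applies. In particular Theorem \ref{thrad} becomes false if
(\ref{radial}) is assumed with exponent $0$ on the left and exponent $1$ on the
right.
\end{rem}

\begin{rem}\rm
The finite horizon is essential. Consider the stationary system
$$\min\{v_i-\cM_iv,\ rv_i-\cA v_i-\psi_i\}=0$$
with $k=1$, $b=0$, $\psi_i=F_i=0$ and $g_{ij}=1$. If $\sigma=1$, then
$v_i=\lambda\cosh(\sqrt{2r}\,x)$ is a solution for every $\lambda\geq0$. If
$\sigma(x)=x$ and $r=1$, so is $v_i=\lambda x^2$. The second example also shows that
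the infinite horizon uniqueness statement \cite[Theorem 6]{E} needs an additional
condition relating $r$ to the growth exponent.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem{AMP} F. Anceschi, S. Muzzioli, S. Polidoro, Existence of a fundamental
solution of partial differential equations associated to Asian options,
{\it Nonlinear Anal. Real World Appl.} 62 (2021), 103373; arXiv:2007.09037.

\bibitem{ADPS} T. Arnarson, B. Djehiche, M. Poghosyan, H. Shahgholian, A PDE
approach to regularity of solutions to finite horizon optimal switching problems,
{\it Nonlinear Anal.} 71 (2009), 6054--6067.

\bibitem{A} D. G. Aronson, Non-negative solutions of linear parabolic equations,
{\it Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{AB} D. G. Aronson, P. Besala, Uniqueness of positive solutions of
parabolic equations with unbounded coefficients, {\it Colloq. Math.} 18 (1967),
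125--135.

\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential
equations and integral-partial differential equations, {\it Stochastics Stochastics
Rep.} 60 (1997), 57--83.

\bibitem{C} C. Cinti, Uniqueness in the Cauchy problem for a class of hypoelliptic
ultraparabolic operators, {\it Rend. Lincei Mat. Appl.} 20 (2009), 145--158.

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity
solutions of second order partial differential equations, {\it Bull. Amer. Math.
Soc.} 27 (1992), 1--67.

\bibitem{DP} M. Di Francesco, A. Pascucci, On a class of degenerate parabolic
equations of Kolmogorov type, {\it Appl. Math. Res. Express} (2005), 77--116.

\bibitem{DH} B. Djehiche, S. Hamad\`ene, On a finite horizon starting and stopping
problem with risk of abandonment, {\it Int. J. Theor. Appl. Finance} 12 (2009),
523--543.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene, A. Popier, A finite horizon optimal
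multiple switching problem, {\it SIAM J. Control Optim.} 48 (2009), 2751--2770.

\bibitem{E} B. El Asri, Uniqueness of viscosity solutions for optimal multi-modes
switching problem with risk of default, arXiv:1202.1108 (2012).

\bibitem{EH} B. El Asri, S. Hamad\`ene, The finite horizon optimal multi-modes
switching problem: the viscosity solution approach, {\it Appl. Math. Optim.} 60
(2009), 213--235.

\bibitem{GRR} A. M. Garsia, E. Rodemich, H. Rumsey, A real variable lemma and the
continuity of paths of some Gaussian processes, {\it Indiana Univ. Math. J.} 20
(1970), 565--578.

\bibitem{HM} S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems of PDEs
with interconnected obstacles and switching problem, {\it Appl. Math. Optim.} 67
(2013), 163--196; arXiv:1104.2689.

\bibitem{HW} P. Hartman, G. S. Watson, ``Normal'' distribution functions on spheres
and the modified Bessel functions, {\it Ann. Probab.} 2 (1974), 593--607.

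\bibitem{IM} K. Ishige, M. Murata, Uniqueness of nonnegative solutions of the
Cauchy problem for parabolic equations on manifolds or domains, {\it Ann. Scuola
Norm. Sup. Pisa} 30 (2001), 171--223.

\bibitem{I} H. Ishii, On the equivalence of two notions of weak solutions,
viscosity solutions and distribution solutions, {\it Funkcial. Ekvac.} 38 (1995),
101--120.

\bibitem{KPP} A. E. Kogoj, Y. Pinchover, S. Polidoro, On Liouville-type theorems
and the uniqueness of the positive Cauchy problem for a class of hypoelliptic
operators, {\it J. Evol. Equ.} 16 (2016), 905--943.

\bibitem{P} S. Polidoro, Uniqueness and representation theorems for solutions of
Kolmogorov--Fokker--Planck equations, {\it Rend. Mat. Appl.} 15 (1995), 535--560.

\bibitem{UZ} M. Urusov, M. Zervos, Necessary and sufficient conditions for the
$r$-excessive local martingales to be martingales, {\it Electron. Commun. Probab.}
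22 (2017), paper 10.

\bibitem{Wa} F.-Y. Wang, Integration by parts formula and shift Harnack inequality
for stochastic equations, {\it Ann. Probab.} 42 (2014), 994--1019.

\bibitem{W} D. V. Widder, Positive temperatures on an infinite rod, {\it Trans.
Amer. Math. Soc.} 55 (1944), 85--95.

\bibitem{Y1} M. Yor, Loi de l'indice du lacet brownien, et distribution de
Hartman--Watson, {\it Z. Wahrsch. Verw. Gebiete} 53 (1980), 71--95.

\bibitem{Y2} M. Yor, On some exponential functionals of Brownian motion,
{\it Adv. Appl. Probab.} 24 (1992), 509--531.

\end{thebibliography}
\end{document}
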